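# The Aggregation Depth of Policy Iteration for Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Every iterate of relational value iteration is a first order decision diagram, that is, a single maximization over tuples of objects. Wang and Khardon observed that policy evaluation can leave this language. This paper asks how large a language exact policy iteration needs, and answers the question exactly. First we show that, with suitable tie breaking, the $n$-th iterate of modified policy iteration can be written with $n$ nested maximizations. We then give one deterministic domain in which $n-1$ nested aggregations never suffice. This holds for every tie breaking rule, any number of variables, and arbitrary aggregation operators, including sums, averages and counts. Up to a constant factor, $n-1$ levels do not even approximate the iterate better than one level. We also show that the stopping test of the exact algorithm becomes undecidable in its third round. Both obstacles disappear if each evaluation is rounded up to the least diagram above it.

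## 1 Introduction

A relational Markov Decision Process (MDP) describes planning problems of all sizes at once, and symbolic dynamic programming solves them without grounding (Boutilier et al., 2001). When the reward is existential, value iteration (VI) produces only existential value functions. This closure property underlies the ReBel algorithm (Kersting et al., 2004) and First Order Decision Diagrams, or FODDs (Wang et al., 2008).

Wang and Khardon (2007) found two anomalies in extending this approach to modified policy iteration (MPI). The value of an existential policy can depend on unspecified choices, and even when it does not, it can require universal quantification. Their algorithm therefore lets the policy change during evaluation. Richer diagrams, with min, sum and average aggregation, have since been introduced (Joshi et al., 2011), and the complexity of reasoning with min and max diagrams has been classified by aggregation depth (Hescott & Khardon, 2015). One might expect that a fixed small depth is enough to run MPI exactly.

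We show that no fixed depth is enough. The worst-case depth of the $n$-th value function, and of the $n$-th policy, is exactly

$$1+\text{(the number of earlier rounds that evaluate their policy).}$$

The length of the evaluation phases is irrelevant. Improvement alone stays at depth one, and so does the evaluation of one existential policy, but each return from evaluation to improvement costs a level.

The closest earlier results are the anomalies above and the observation of Raghavan et al. (2013) that enforcing a policy can make propositional symbolic MPI use more memory than VI. The representation lower bounds of Allender et al. (2002) and Liberatore (2004) concern the solution of the MDP. Ours concern the iterates of the algorithm, and they can hold even when the solution is trivial.

Our lower bound borrows ideas from two areas. Delaying a policy switch is a standard device in lower bounds on the number of iterations (Friedmann, 2009; Fearnley, 2010), and Fearnley and Savani (2015) simulate circuits by a form of policy iteration. Our indistinguishability argument adapts the bijections of Hella (1996) and the parity gadgets of Cai et al. (1992). Strict depth hierarchies are known for first order logic (Chandra & Harel, 1982) and for symmetric algebraic circuits (Dawar et al., 2026). What is new here is that policy iteration climbs such a hierarchy, at an exactly determined rate, within one domain.

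Sections 2 and 3 fix the algorithm and the representation. Section 4 gives the upper bound and the rounded algorithm, Section 5 gives the lower bounds, and Section 6 lists open questions.

## 2 Markov Decision Processes

We use standard notions (Puterman, 1994), with a reward $R\ge 0$ and a discount factor $0<\gamma<1$. Write

$$Q_V(s,a)=R(s)+\gamma\sum_{s'}Pr(s'|s,a)V(s'),$$

and let $TV(s)=\max_aQ_V(s,a)$ and $T_\pi V(s)=Q_V(s,\pi(s))$. The optimal value function is $V^*$. A *schedule* is a sequence $m_1,m_2,\ldots$ of non-negative integers.

**Procedure 1** *Exact MPI.* Set $V_0=R$. In round $n=1,2,\ldots$:

1. Choose a policy $\pi_n$ with $T_{\pi_n}V_{n-1}=TV_{n-1}$.
2. Stop if $\|TV_{n-1}-V_{n-1}\|_\infty\le\eta$.
3. Set $V_n=T_{\pi_n}^{1+m_n}V_{n-1}$.

VI is the case where all $m_n=0$. A *run* is an execution with any tie breaking in step 1. We ignore step 2 until Section 5.4. Define

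$$k_n=|\{j\le n: m_j>0\}|,\qquad D_n=1+k_{n-1},\qquad N_n=\sum_{j\le n}(1+m_j).$$

Note that $N_n\ge n+k_n$, and that $D_n=n$ when every round evaluates its policy. Let $y^t$ be the function obtained after $t$ backups, so that $V_n=y^{N_n}$. We use the standard inequalities

$$y^t\le y^{t+1}\le V^*,\qquad T^nR\le V_n. \tag{1}$$

For monotonicity, $y^1\ge y^0$ because $R\ge0$. If $\pi$ and $\pi'$ produce $y^t$ and $y^{t+1}$, then $\pi'$ either equals $\pi$ or is greedy for $y^t$, so inductively $T_{\pi'}y^t\ge T_\pi y^t\ge T_\pi y^{t-1}$. The other inequalities follow because $T$ is monotone.

## 3 First Order Decision Diagrams and Aggregation Depth

A *state* is a finite nonempty interpretation of a finite signature of predicates and constants. Norms are taken over all states, of all sizes. The *atomic type* of a tuple records which atoms and equalities hold of its entries and the constants. A *table* is a function of the atomic type of its variables. A FODD represents a function $\max_{\vec y}\rho(\vec y)$, where $\rho$ is a numerical table.

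Domains are as in Wang and Khardon (2007). The reward is a FODD. Each of finitely many action schemas $A(\vec x)$ chooses among finitely many deterministic alternatives $A_j(\vec x)$, with probabilities given by tables in $\vec x$. Each alternative updates each predicate by a quantifier-free formula, its truth value diagram (TVD).

To make the lower bound independent of any one representation, we allow a very liberal language.

**Definition 1** *Expressions take values in arbitrary sets and are built as follows.*

1. *A table is an expression of depth $0$.*
2. *For any function $F$, the expression $F(f_1,\ldots,f_q)$ has the largest depth of the $f_i$.*
3. *For any function $\Phi$ on multisets, the expression $\Phi_{\vec y}f(\vec x,\vec y)$ applies $\Phi$ to the multiset of values of $f$, as $\vec y$ ranges over all tuples of objects. Its depth is one more than that of $f$.*

*The width of an expression is the length of its longest aggregated tuple.*

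FODDs, existential decision lists, and linear combinations of pattern counts have depth one. Case statements whose formulas have $d$ quantifier blocks have depth at most $d$. So do generalized FODDs with $d$ blocks of max, min, sum or average.

The upper bound needs much less. A *max-expression* is a numerical expression in which every $\Phi$ is max. It takes finitely many values. For $d\ge1$, a *$d$-score* is a function $\max_{\vec y}\rho(\vec x,\vec y)$, where $\rho$ is a max-expression of depth at most $d-1$. Thus FODDs are the 1-scores, and every max-expression of depth $d$ is a $(d+1)$-score.

**Lemma 1** *Let $d\ge 1$.*

*(a) The $d$-scores are closed under sum, pointwise maximum, multiplication by a non-negative table, and maximization over free variables.*

*(b) Every max-expression of depth at most $d$ equals $F(\tau)$ for some function $F$ and one $d$-score $\tau$.*

*(c) If $V$ is a $d$-score, then so is $Q_V(\cdot,A(\vec x))$. The same holds for max-expressions of depth at most $d$.*

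*Proof:* For (a), standardize the bound variables apart and move the maximizations to the front.

For (b), the expression is a function of its outermost aggregations and of the tables outside them. These are $d$-scores $\sigma_1,\ldots,\sigma_q$ with finite ranges. For large $M$, the $d$-score $\tau=\sum_iM^i\sigma_i$ determines every $\sigma_i$.

For (c), regression through $A_j(\vec x)$ substitutes TVDs for atoms. It turns tables into tables and leaves the rest of an expression unchanged. Now $Q_V$ is $R$ plus a sum of such regressions multiplied by non-negative tables. This operation preserves depth at most $d$, and by (a) it preserves $d$-scores. ∎

## 4 Exact Policy Iteration with Nested Maximization

### 4.1 Giving a Policy a Value

A *$d$-policy* has a $d$-score $\sigma_A(\vec x)$ for each action schema. In each state it *allows* the ground actions of highest score. The existential policies of Wang and Khardon are 1-policies. Different allowed actions may have different values, which is the first anomaly. The next procedure removes the ambiguity without increasing depth.

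**Procedure 2** *Refine-and-regress.*
Input: a $d$-policy $\sigma$ and a max-expression $w$ of depth at most $d$.

1. Using Lemma 1, write $Q_w(\cdot,A(\vec x))=F(\tau_A(\vec x))$ with $d$-scores $\tau_A$. Shift the $\tau_A$ to have disjoint ranges, so that one $F$ serves all schemas.
2. Set $\sigma'=M\sigma+\tau$, with $M$ so large that $\sigma'$ orders the pairs $(\sigma,\tau)$ lexicographically.
3. Set $\mu=\max_A\max_{\vec x}\sigma'_A(\vec x)$. Let $w'$ be $F$ applied to the $\tau$ component of $\mu$.
4. Return $\sigma'$ and $w'$.

Here the number that is maximized is separate from the value that is reported. A high value therefore cannot override the policy, as it does in the regression of Wang and Khardon.

**Lemma 2** *Let $\sigma$ be a $d$-policy, let $w^0$ be a max-expression of depth at most $d$, and let $m\ge1$. There are a $d$-policy $\hat\sigma$, allowing only actions that $\sigma$ allows, and max-expressions $w^1,\ldots,w^m$ of depth at most $d$, such that $T_\pi^iw^0=w^i$ for all $i\le m$ and every policy $\pi$ that chooses actions allowed by $\hat\sigma$.*

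*Proof:* In Procedure 2, both $\sigma'$ and $\mu$ are $d$-scores by Lemma 1(a). Every maximizer of $\sigma'$ maximizes $\sigma$, and all maximizers in a state share the value of $\tau$ encoded in $\mu$. Hence $Q_w(s,a)=w'(s)$ whenever $\sigma'$ allows $a$ in $s$. Apply the procedure $m$ times. The allowed sets only shrink, so all $m$ equalities hold for the final policy. ∎

With $d=1$, this handles both anomalies for a single policy over any finite horizon. After refinement, the value is a FODD followed by a relabeling of its output.

### 4.2 The Depth of the Iterates

**Theorem 1** *For every domain and schedule there is a run of exact MPI in which, for all $n\ge1$, $V_n$ is a max-expression of depth at most $D_n$ and $\pi_n$ is an arbitrary choice from the actions allowed by a $D_n$-policy.*

*Proof:* We maintain that $V_{n-1}$ is a $D_n$-score, as $V_0=R$ is. By Lemma 1(c), $Q_{V_{n-1}}$ is then a $D_n$-policy, and it allows exactly the greedy actions.

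If $m_n=0$, then $V_n=TV_{n-1}$ is a $D_n$-score and $D_{n+1}=D_n$. If $m_n>0$, apply Lemma 2 to this policy with $w^0=V_{n-1}$ and $m=1+m_n$. The resulting $V_n$ has depth at most $D_n$. It is therefore a $(D_n+1)$-score, and $D_{n+1}=D_n+1$. ∎

All these constructions are effective when the numbers in the domain are rational.

### 4.3 Rounding Up to a FODD

The depth grows only when the exact result of an evaluation is passed to the next improvement step. We can avoid this by rounding. A *substate* $s'\subseteq s$ is the restriction of $s$ to a nonempty set of objects containing the constants. Define $w^\uparrow(s)=\max_{s'\subseteq s}w(s')$.

**Lemma 3** *If $w$ is a max-expression of depth one, then $w^\uparrow$ is the pointwise least FODD above $w$.*

*Proof:* Write $w=F(\max_{\vec y}\rho(\vec y))$ with $\rho$ a table, and let $s|\vec c$ be the substate on $\vec c$ and the constants. If $\vec c$ maximizes $\rho$ in $s'\subseteq s$, then $w(s')=w(s|\vec c)$. Hence $w^\uparrow(s)=\max_{\vec c}w(s|\vec c)$. The term $w(s|\vec c)$ depends only on the atomic type of $\vec c$, so $w^\uparrow$ is a FODD. Finally, any FODD $B\ge w$ satisfies $B(s)\ge B(s')\ge w(s')$ for all $s'\subseteq s$. ∎

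*Rounded MPI* computes $w=T_{\pi_n}^{1+m_n}V_{n-1}$ by Lemma 2, keeping the policy fixed, and then sets $V_n=w^\uparrow$.

**Theorem 2** *The iterates of rounded MPI are FODDs. They increase and satisfy $T^nR\le V_n\le V^*$, so they converge uniformly to $V^*$.*

*Proof:* Suppose $V_{n-1}$ is a FODD with $V_{n-1}\le TV_{n-1}$, as $R$ is. By Lemmas 2 and 3, $V_n$ is a FODD. Since $\pi_n$ is greedy, the sequence $T_{\pi_n}^iV_{n-1}$ increases with $i$. Therefore

$$TV_{n-1}\le w\le T_{\pi_n}w\le TV_n.$$

The function $TV_n$ is a FODD above $w$, so $V_n\le TV_n$ by Lemma 3. This continues the induction and implies $V_n\le V^*$. The remaining claims follow from $V_n\ge TV_{n-1}\ge V_{n-1}$. ∎

## 5 Lower Bounds

We now show that Theorem 1 is optimal. Fix $\gamma$ and put $\beta=2+1/\gamma$.

The *navigation domain* has a static edge relation $E$, static unary predicates giving each vertex a label $b(x)\in\{0,1,2,\beta\}$, and a predicate $At$ marking a token. Its only action schema is $Move(x,y)$, after which $At(z)$ holds exactly when $At(x)\wedge E(x,y)\wedge z=y$ held before. The reward is the FODD

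$$R=\max_x\,[\text{if }At(x)\text{ then }1+b(x)\text{ else }0].$$

We use graphs in which every vertex has a successor. A state with the token has value at least 1, and an illegal move loses the token and all future reward. Greedy policies therefore follow edges. With the token at $v$, we have $y^t=\sum_{i\le t}\gamma^i+u^t(v)$, where

$$u^0(v)=b(v),\qquad u^{t+1}(v)=b(v)+\gamma\,u^t(\pi_j(v))\quad\text{for }N_{j-1}\le t<N_j.$$

Here $\pi_j(v)$ is a successor of $v$ maximizing $u^{N_{j-1}}$. The argument for (1) shows that $u^t$ is nondecreasing in $t$. It is bounded by $u^*(v)$, the largest discounted sum of labels along a walk from $v$.

### 5.1 Policy Evaluation Computes Negation

The idea is that a vertex with an attractive successor commits to it for a whole round. It then misses a larger reward that becomes visible during that round, so good news produces a lower value. We need to make the larger reward appear at exactly the right time.

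Fix a schedule, a run and a round $n$, and let $\kappa=k_n$. Define

$$H_{-1}=0,\qquad H_k=2(1+\gamma+\cdots+\gamma^k),\qquad\theta_k=H_{k-1}+\gamma^k,$$

so that $H_{k-1}<\theta_k<H_k$ for $k\ge0$.

The *path* of a word $\alpha$ has vertices labeled by the letters of $\alpha$, followed by a vertex with label 0 and a self-loop. At its first vertex, $u^t$ equals $\alpha[t]$, the discounted sum of the letters in positions $0,\ldots,t$. Using exponents for repetition, define words

$$\alpha_K=1\,\beta\,2^{K-1}\quad(1\le K<\kappa),\qquad\alpha_\kappa=1\,\beta^{\kappa}\quad(\text{if }\kappa\ge1).$$

Let $G_0=2$, and let $G_K=\alpha_K[K]$ for $K\ge1$. Since $1+\gamma\beta=H_1$, we have

$$\alpha_K[\ell]\ge H_\ell\ \ (1\le\ell\le K),\qquad G_K=H_K\ \ (K<\kappa),\qquad G_\kappa-H_{\kappa-1}\ge\gamma. \tag{2}$$

The last difference is $2$ for $\kappa=0$ and $2\gamma$ for $\kappa=1$. For $\kappa\ge2$, it is at least $\gamma$ because $G_\kappa\ge H_\kappa+\gamma^2(\beta-2)=H_\kappa+\gamma$.

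Let $e\le n$ be a round with $m_e>0$, and let $K=k_e$. The *delay line* for round $e$ has vertices $v_0,\ldots,v_{e-1}$, and its *head* is $v_{e-1}$.

- The vertex $v_0$ starts the path of $\alpha_K$.
- For $i\ge1$, the vertex $v_i$ has label 0 and an edge to $v_{i-1}$.
- If $m_i>0$, then $v_i$ also has an edge to a *decoy* $c_i$, which starts the path of $0^{i-1}\,2^{k_i}\,1$.

Note that $u^*(c_i)=\gamma^{i-1}\theta_{k_i}$, and that $k_i<K$ for $i<e$.

**Lemma 4** *The head $h$ satisfies $u^{N_{e-1}}(h)=\gamma^{e-1}\theta_{K-1}$, and $u^t(h)=u^*(h)=\gamma^{e-1}G_K$ for all $t>N_{e-1}$.*

*Proof:* We prove by induction on $i<e$ that

(a) $u^{N_i}(v_i)=\gamma^i\theta_{k_i}$, and

(b) $u^{N_i+q}(v_i)\ge\gamma^i\alpha_K[k_i+q]$ for $1\le q\le K-k_i$.

Both hold for $i=0$. If $m_i=0$, then $v_i$ has one successor, $N_i=N_{i-1}+1$ and $k_i=k_{i-1}$, so both carry over.

Suppose $m_i>0$, and let $k=k_i=k_{i-1}+1$. Since $N_{i-1}\ge i+k-2$, all the 2s on the decoy's path are visible at the start of round $i$:

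$$u^{N_{i-1}}(c_i)\ge\gamma^{i-1}H_{k-1}>\gamma^{i-1}\theta_{k-1}=u^{N_{i-1}}(v_{i-1}).$$

So round $i$ chooses the decoy. Since $N_i-1\ge i+k-1$, we have $u^{N_i-1}(c_i)=\gamma^{i-1}\theta_k$, which gives (a).

For $t>N_{i-1}$, monotonicity, (b) for $i-1$, and (2) give

$$u^t(v_{i-1})\ge\gamma^{i-1}H_k>u^*(c_i).$$

Hence every round after $i$ chooses $v_{i-1}$. Using $N_i\ge N_{i-1}+2$, we get

$$u^{N_i+q}(v_i)=\gamma u^{N_i+q-1}(v_{i-1})\ge\gamma u^{N_{i-1}+q+1}(v_{i-1})\ge\gamma^i\alpha_K[k+q].$$

This proves (b).

A walk from $h$ through a decoy $c_i$ is worth $\gamma^{e-1}\theta_{k_i}<\gamma^{e-1}G_K$, so $u^*(h)=\gamma^{e-1}G_K$. The lemma now follows from (a) and (b) with $i=e-1$ and $q=1$, and from monotonicity. ∎

We next define *gates*, identifying each gate with its root vertex. A gate of height 0 is either the path of the word $2$, called *true*, or the path of the word $0$, called *false*. A gate of height $j\ge1$ is a vertex with label 0 and edges to one or more disjoint gates of height $j-1$, its *inputs*.

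- If $m_j=0$, the gate is true when some input is true.
- If $m_j>0$, the gate also has an edge to the head of its own delay line for round $j$. It is true when *no* input is true.

**Lemma 5** *Let $g$ be a gate of height $j\le n$ and let $k=k_j$. Then $u^*(g)\le\gamma^jG_k$. Moreover, $u^{N_j}(g)$ equals $\gamma^jG_k$ if $g$ is true and $\gamma^jH_{k-1}$ if $g$ is false.*

*Proof:* We use induction on $j$, and the case $j=0$ is immediate. If $m_j=0$, the round is a single greedy backup and the claim carries over.

Let $m_j>0$. Then $k-1<\kappa$, so $G_{k-1}=H_{k-1}<G_k$. The bound on $u^*$ follows from the induction hypothesis and Lemma 4. At the start of round $j$, the values of a false input, the head, and a true input are respectively

$$\gamma^{j-1}H_{k-2}<\gamma^{j-1}\theta_{k-1}<\gamma^{j-1}H_{k-1}.$$

If some input is true, then $\pi_j$ chooses a true input. That input is already at its upper bound and stays there, so $u^{N_j}(g)=\gamma^jH_{k-1}$. Otherwise $\pi_j$ chooses the head. Since $N_j-1>N_{j-1}$, Lemma 4 gives $u^{N_j}(g)=\gamma^jG_k$. ∎

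### 5.2 States That Shallow Expressions Cannot Distinguish

Fix a width $p$. Write $(s,\vec a)\equiv_0(s',\vec a')$ if the two tuples have the same atomic type. Write $(s,\vec a)\equiv_{r+1}(s',\vec a')$ if, for each $0\le\ell\le p$, there is a bijection $f$ from the $\ell$-tuples of $s$ to those of $s'$ such that

$$(s,\vec a\vec c)\equiv_r(s',\vec a'f(\vec c))\quad\text{for all }\vec c.$$

These are equivalence relations, and the case $\ell=0$ shows that $\equiv_{r+1}$ refines $\equiv_r$.

**Lemma 6** *An expression of depth at most $r$ and width at most $p$ takes equal values on arguments related by $\equiv_r$.*

*Proof:* We use induction on the expression. Tables and pointwise functions are immediate. For an aggregation, the bijection and the induction hypothesis show that the two multisets are equal. ∎

A *forest* is a disjoint union of gates of one height, with their roots marked by an auxiliary predicate. Let $C$ be a structure with a designated vertex. Form $C[X]$ by adding a disjoint copy of the forest $X$, adding edges from the designated vertex to the roots of $X$, and erasing the marks of $X$.

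**Lemma 7** *If $(X,\vec a)\equiv_r(Y,\vec a')$, then $(C[X],\vec c\,\vec a)\equiv_r(C[Y],\vec c\,\vec a')$ for every tuple $\vec c$ in $C$.*

*Proof:* For $r=0$, the marks determine all edges between $C$ and the forest. For the inductive step, map an $\ell$-tuple of $C[X]$ as follows. Keep its entries in $C$. To the subtuple of entries in $X$, apply the bijection that the hypothesis provides for that length. This map is a bijection, and the induction hypothesis applies to each tuple and its image. ∎

**Lemma 8** *For each $j\le n$ there are nonempty forests $X_j\equiv_{k_j}Y_j$ of height $j$ such that $X_j$ contains a true gate of height $j$ and $Y_j$ does not.*

*Proof:* Let $X_0$ be a true gate and $Y_0$ a false one. If $m_j=0$, let $X_j$ and $Y_j$ be single gates whose inputs are $X_{j-1}$ and $Y_{j-1}$ respectively, and apply Lemma 7.

Suppose $m_j>0$, and let $r=k_{j-1}$. For $z\in\{0,1\}^{p+1}$, let $g_z$ be a gate whose inputs form $p+1$ *blocks*. Block $i$ is a copy of $X_{j-1}$ if $z_i=1$, and of $Y_{j-1}$ if $z_i=0$. Thus $g_z$ is true exactly when $z=0$. Let $X_j$ consist of the $g_z$ with $z$ of even weight, and $Y_j$ of those with $z$ of odd weight. It remains to show that $X_j\equiv_{r+1}Y_j$.

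Take a tuple $\vec c$ in $X_j$ of length at most $p$. There is a least index $i$ such that no entry of $\vec c$ lies in block $i$ of any $g_z$. Let $z'$ denote $z$ with bit $i$ flipped. Outside block $i$, the gates $g_z$ and $g_{z'}$ are identical. Define $f(\vec c)$ by moving each entry from its gate $g_z$ to the same position in $g_{z'}$. This preserves the set of block indices that the tuple meets. The same rule therefore defines an inverse, and $f$ is a bijection.

Identify each $g_z$ with $g_{z'}$ outside block $i$. Then $(X_j,\vec c)$ and $(Y_j,f(\vec c))$ differ only in the blocks numbered $i$, where $X_{j-1}$ and $Y_{j-1}$ are exchanged. These blocks contain no entry of the tuple. Exchanging them one at a time and applying Lemma 7 gives $(X_j,\vec c)\equiv_r(Y_j,f(\vec c))$. ∎

### 5.3 The Depth Bound Is Exact

**Theorem 3** *In the navigation domain, the following hold for every schedule, every run and every $n\ge1$.*

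*(a) Every real-valued expression $f$ of depth less than $D_n$ satisfies $\|f-V_n\|_\infty\ge\gamma^{n+1}/2$.*

*(b) No Boolean expression $f(x,y)$ of depth less than $D_n$ defines, in every state, a nonempty set of actions $Move(x,y)$ that are all greedy for $V_{n-1}$.*

*Proof:* Let $p$ be the width of $f$. Let $C$ consist of a vertex $g$ with label 0 that holds the token. If $m_n>0$, add a delay line for round $n$ and an edge from $g$ to its head $h$. Put $s=C[X_{n-1}]$ and $s'=C[Y_{n-1}]$.

The depth of $f$ is at most $k_{n-1}$. By Lemmas 6–8, $f$ agrees on $s$ and $s'$ whenever its free variables are bound in $C$.

For (a), $g$ is a gate of height $n$ that is true in exactly one of the two states. By Lemma 5 and (2),

$$|V_n(s)-V_n(s')|=\gamma^n(G_\kappa-H_{\kappa-1})\ge\gamma^{n+1}.$$

For (b), $V_{n-1}$ does not depend on $m_n$, so we may assume $m_n>0$. By the proof of Lemma 5, $Move(g,h)$ is the only greedy action in $s'$ and is not greedy in $s$. ∎

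The theorem also covers full evaluation, where $m_j=\infty$ and $V_j=V^{\pi_j}$. Our graphs depend only on which $m_j$ are zero, and every walk in them reaches a loop of label 0 within a bounded number of steps. Full evaluation therefore gives the same $u$ as a large finite $m_j$.

Theorems 1 and 3 together show that the worst-case depth is exactly $D_n$. The error bound in Theorem 3(a) is also sharp. By (1), the FODD $T^nR$ satisfies

$$\|T^nR-V_n\|_\infty\le\|T^nR-V^*\|_\infty\le\gamma^{n+1}\|R\|_\infty/(1-\gamma).$$

We therefore have:

**Corollary 1** *Suppose all $m_j>0$. In the navigation domain, for every $1\le r<n$, the distance from $V_n$ to the expressions of depth at most $r$ is $\Theta(\gamma^n)$. The constants depend only on $\gamma$.*

Wang and Khardon motivate policy iteration by domains with a simple optimal policy. Such simplicity does not keep the exact iterates shallow.

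**Observation 1** *There is a deterministic domain in which every policy is optimal and $V^*$ has depth 0, but in which, for every schedule of finite $m_j$ and every run, $V_n$ has no expression of depth less than $D_n$.*

*Proof:* We use a telescoping reward, as in reward shaping (Ng et al., 1999). Keep $At$, $E$ and $Move$, take labels in $\{1,2,3\}$, and store two numbers $cur,prev\in\{0,1,2,3\}$ in nullary predicates. The action $Move(x,y)$ copies $cur$ to $prev$. It sets $cur$ to the label of $y$ if $At(x)\wedge E(x,y)$ holds, and to 0 otherwise. Let

$$R=3/\gamma+cur-prev/\gamma.$$

Every policy has value $3/(\gamma(1-\gamma))-prev/\gamma$.

Up to a constant depending only on $t$, we have $y^t=-prev/\gamma+\gamma^tu^t$. Here $u^0=cur$, and $u^{t+1}$ is the value of $u^t$ at the chosen next state. Consider states in which $cur$ is the label under the token. Inductively $u^t\ge1$ on these states, while $u^t=0$ after an illegal move, so greedy policies follow edges. At the start of a path, $u^t$ is the label in position $t$.

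Build gates as before, with every label equal to 1 apart from two changes:

- A true gate of height 0 has label 3 at its root.
- The delay line for round $j$ is a path with label 2 in position $N_{j-1}$ and label 3 in position $N_j-1$.

We claim that a gate of height $j$ has $u^{N_j}=3$ if true, $u^{N_j}=1$ if false, and $u^t=1$ for $t>N_j$. The last part, and the cases $j=0$ and $m_j=0$, follow directly by induction. If $m_j>0$, a true input, of value 3, is preferred to the path, of value 2, but has dropped to 1 at time $N_j-1$. With no true input the path is chosen, and it yields 3.

Lemmas 6–8 use nothing about the labels or the shape of the delay lines. As in Theorem 3(a), they give two states with different $V_n$ on which a given expression of depth less than $D_n$ agrees. ∎

### 5.4 The Stopping Test

The growth in depth has a consequence that no change of representation can avoid. In this section all numbers are rational. We use two classical facts about function-free sentences with equality: finite satisfiability is decidable for the prefix $\exists^*\forall^*$, and undecidable for the prefix $\forall^*\exists^*$ (Börger et al., 1997).

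**Theorem 4** *(a) The test $\|TV-V\|_\infty\le\eta$ is decidable for max-expressions $V$ of depth one with $V\le TV$. This covers every round of VI and of rounded MPI, and the first two rounds of the run in Theorem 1.*

*(b) Fix $\gamma$, a schedule with $m_1>0$, and $\eta=\gamma^3/2$. Given a deterministic domain, it is undecidable whether exact MPI stops in round 3, however ties are broken.*

*Proof:* (a) The test fails exactly when some state and action satisfy $Q_V(s,A(\vec x))-V(s)>\eta$. By Lemma 1, this condition is a Boolean combination of existential formulas. Quantifying $\vec x$ existentially gives, for each schema, an $\exists^*\forall^*$ sentence.

(b) Take $\varphi=\exists\vec x\,\forall\vec y\,\psi(\vec x,\vec y)$, with $\psi$ quantifier-free over static predicates. Add a predicate $Mem(\vec x)$ and a mode stored in nullary predicates, with unused codes treated as *end*. There are two action schemas, which change the mode as follows.

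| Mode | Reward | $Go(\vec x)$ | $Exit(\vec x,\vec y)$ |
|---|---|---|---|
| top | $0$ | mid, setting $Mem=\{\vec x\}$ | side |
| mid | $0$ | slow | bait if $Mem(\vec x)\wedge\neg\psi(\vec x,\vec y)$, else end |
| slow | $1$ | prize | prize |
| prize | $\beta$ | end | end |
| bait | $2$ | end | end |
| side | $\gamma(2+\gamma)$ | end | end |
| end | $0$ | end | end |

The function $V_0$ is optimal in the last four modes. After one backup, mode *slow* has its optimal value $2+2\gamma$.

In round 1, mode *mid* takes the bait exactly when some tuple in $Mem$ has a counterexample $\vec y$. In that case $V_1=2\gamma$, and otherwise $V_1=\gamma(2+2\gamma)$ because $m_1>0$. Mode *top* chooses *side*, giving $V_1=\gamma^2(2+\gamma)$.

In round 2, mode *mid* chooses *slow* and becomes optimal. The value of *side* lies strictly between the two possible values of $V_1$ in *mid*. So *top* chooses $Go$ exactly when $\varphi$ holds. In that case $V_2=\gamma^2(2+2\gamma)=V^*$ in *top*, and otherwise $V_2=V^*-\gamma^3$ there.

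Hence $TV_2=V^*$. The residual tested in round 3 is 0 if $\varphi$ holds in all finite structures, and is $\gamma^3$ otherwise.

The earlier tests always fail. In round 1, mode *slow* has residual $\gamma\beta>1$. For round 2, take any structure. If it satisfies $\varphi$, then *top* has residual $\gamma^3$. If it does not, then *mid* with nonempty $Mem$ has residual $2\gamma^2$.

Thus MPI stops in round 3 exactly when $\neg\varphi$, a $\forall^*\exists^*$ sentence, has no finite model. ∎

In these domains, always choosing $Go$ is optimal and VI reaches $V^*$ in three steps. The undecidability comes entirely from the iterates of exact MPI. One can still stop after a number of rounds fixed in advance using (1).

## 6 Discussion and Future Work

The universal quantifier found by Wang and Khardon is the first step of an infinite hierarchy. Exact MPI needs one more level of aggregation for each evaluation phase. Max aggregation achieves this bound, and no other operator saves a level. Any general implementation of bounded aggregation depth must therefore depart from exact MPI. Among algorithms that replace each evaluation by a FODD above it, rounded MPI makes the smallest possible change in each round.

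Several questions remain. First, our expressions have no order on the objects and no recursion, and the exact depth for max-expressions with a built-in order is not determined here. Second, we have measured depth and not size. The hard states grow exponentially with the width, so the trade-off between depth and width on instances of bounded size is open. Finally, the navigation domain has several reward levels. It would be interesting to know whether the hierarchy already appears in deterministic domains with a single absorbing goal.
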